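# Critical Separation for Exact Recovery of Monotonic Trends of Any Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies recovery of the sparse events that drive a monotonic trend. The trend is the output of $K$ accumulators in series, with coupling gain $\alpha$ and a nonnegative input at each stage. The inputs are estimated by minimizing their sum. Gorinevsky analyzed exact recovery for $K=2$, $\alpha>1$ and left higher orders open. For noiseless data and a known initial state, we prove exact recovery for every $K\ge2$ and $\alpha>0$, provided the events are far enough from each other and from the end of the record. The critical distance does not depend on the record length, and it has a phase transition at $\alpha=2$. For $\alpha<2$ it is $O(\alpha^{-1}K^2\log K)$, an order attained at $\alpha=1$. For $\alpha=2$ it equals $K$. For each $\alpha>2$ it is doubly exponential in $K$. Under a similar separation condition, we also bound the estimation error for noisy data.**

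## I. INTRODUCTION

This paper is about explaining an irreversible trend, such as accumulated damage, by a few discrete events. An event is an upward step in the level, the slope, or a higher difference of the trend. There are several unknowns per sample, so many event histories fit the same data.

Gorinevsky [1] estimates such trends by Quadratic Programming (QP), which reduces to Linear Programming (LP) in the absence of noise. The main theorem of [1] concerns the second-order model with coupling gain $\alpha>1$. It states that the LP returns the true events if jumps and slope changes are separated by gaps. An extension to higher orders is suggested there without proof.

The related method of $\ell_1$ trend filtering [2], [3] has a developed theory of prediction error, see [4]. That theory concerns knots of one order, for which the signal determines the events. Sums of splines of different orders are studied in [5], which proves that sparse minimizers exist. Exact solutions and extreme points for models with both jumps and kinks are obtained in [6], [7], [8]. These three papers treat second order.

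For general linear systems, Poe, Mallada, and Vidal [9] characterize $\ell_1$ recovery of inputs that are sparse at each time. Their conditions require each input to affect the output in one step. This fails here for all input channels but one.

The contribution of this paper is an exact recovery theorem for all orders and all gains, with lower bounds on the separation it needs. The higher-order picture differs from the second-order one. A gain $\alpha>2$, harmless for $K=2$, forces a doubly exponential separation, while a suitable choice of weights reduces the separation to $K$. We also give a necessary and sufficient condition for $K=2$ and an error bound for noisy data.

The proofs use dual certificates, a standard tool in sparse recovery [10], [11]. Writing them as iterated sums is also familiar [6], [7]. The new parts are the constructions of the certificates and the lower bounds.

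## II. MONOTONIC TRENDING

Let $K\ge2$, $n=K-1$, and $\alpha>0$. The monotonic walk of order $K$ is

$$
\begin{aligned}
x_0(t+1)&=x_0(t)+u_0(t),\\
x_j(t+1)&=x_j(t)+\alpha x_{j-1}(t)+u_j(t),\qquad 1\le j\le n,\\
y(t)&=x_n(t)+\nu(t),
\end{aligned}\tag{1}
$$

where $u_j(t)\ge0$ and $\nu$ is noise. We call $j$ the *channel*. Channel $n$ produces jumps and channel $n-1$ produces slope changes. The model of [1] is the case $K=2$.

Stack $y(1),\dots,y(N)$ into $Y$ and $u(1),\dots,u(N-1)$ into $U$. Then $Y=A_NU+B_Nx(1)+\nu$. The column $a_j(\tau)$ of $A_N$ for channel $j$ and time $\tau$ has entries

$$
\alpha^{n-j}\binom{t-\tau-1}{n-j}\quad\text{for }t>\tau,\qquad 0\quad\text{for }t\le\tau. \tag{2}
$$

The columns of $B_N$ are given by the same formula with $\tau=0$.

As in [1], the estimate solves the QP

$$
\tfrac12\|Y-A_NU-B_Nx(1)\|^2+\tfrac12\|x(1)-\bar x\|_{Q_0}^2+\rho\mathbf 1^TU\to\min,\qquad U\ge0. \tag{3}
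$$

Here $\|\cdot\|$ is the Euclidean norm, $\|x\|_{Q_0}^2=x^TQ_0x$ with $Q_0\succeq0$, and $\rho>0$. Let $V\ge0$, with entries $v_j(t)$, be the true input. For noiseless data and a known initial state, the corresponding LP is

$$
\mathbf 1^TU\to\min,\qquad\text{subject to } A_NU=A_NV,\quad U\ge0. \tag{4}
$$

The nonzero entries of $V$ are its *events*. We say that $V$ is *recovered* if it is the unique solution of (4).

The gain can be treated as a tuning parameter. Suppose channel $j$ has weight $\beta^{n-j}$ in the cost. Multiplying $x_j$ and $u_j$ by $\beta^{n-j}$ restores unit weights and changes $\alpha$ to $\alpha/\beta$.

## III. SECOND-ORDER TRENDING

We begin with the setting of [1], where recovery can be characterized completely.

*Proposition 1:* Let $K=2$ and $\alpha>0$. An input $V\ge0$ is recovered if and only if

1) $v_0(t)v_1(t)=0$ for $2\le t\le N-1$;
2) $\alpha(N-1-t)>1$ whenever $v_0(t)>0$;
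3) $\alpha(N-1-t)<1$ whenever $1\le t\le N-2$ and $v_1(\tau)>0$ for all $t<\tau\le N-1$.

*Proof.* Put $h=U-V$ and $c(t)=\sum_{\tau\le t}h_0(\tau)$, with $c(0)=0$. The equality constraint reads $h_1(t)=-\alpha c(t-1)$. The change in cost is

$$J(c)=c(N-1)-\alpha\sum_{t=1}^{N-2}c(t).$$

If 1), 2), or 3) fails at $t$, take $c$ to be a small positive multiple of $1_{\{t-1\}}$, $-1_{[t,N-1]}$, or $1_{[t,N-1]}$, respectively. This gives a feasible $U\ne V$ with $J(c)\le0$.

Conversely, assume 1)–3) and let $U\ne V$ be feasible. Decompose $c$ by its level sets. It is a positive combination of terms $1_{[t,t']}$, where $[t,t']$ is a maximal interval in a set $\{c>z\}$, and terms $-1_{[t,t']}$, where it is a maximal interval in a set $\{c<-z\}$, with $z>0$.

Consider a positive term. If $t'<N-1$, both $h_0$ and $h_1$ are negative at $t'+1$, contrary to 1). Hence $t'=N-1$ and $v_1>0$ after time $t$, so the term has $J>0$ by 3). A negative term clearly has $J>0$ if $t'<N-1$. If $t'=N-1$, this follows from 2), because $h_0(t)<0$. Thus $J(c)>0$. Q.E.D.

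For $\alpha>1$ and $N\ge3$, the conditions say that a jump and a slope change never coincide at a time $t\ge2$, and that no event occurs at $N-1$. So the gaps assumed in [1] can be dropped. The end condition is missing from the statement in [1] and is needed.

## IV. ANALYSIS FOR MONOTONIC WALKS OF ANY ORDER

### *Sparse solution in the absence of noise*

An example shows that the second-order result does not carry over directly. Pascal's rule in (2) gives $a_j(\tau-1)=a_j(\tau)+\alpha a_{j+1}(\tau)$ for $j<n$. For $K=3$ and $m\ge1$ it follows that

$$
a_0(\tau)+\alpha^2a_2(\tau+m)=a_0(\tau+m)+\alpha a_1(\tau+m-1)+\alpha\sum_{l=1}^{m-1}a_1(\tau+l).
$$

The left side costs $1+\alpha^2$ and the right side costs $1+\alpha m$. The two events on the left are therefore not recovered when $m\le\alpha$.

Call $V\ge0$ *$d$-separated* if the times $t_1,\dots,t_m$ of its $m$ events, over all channels, satisfy

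$$t_{k+1}-t_k\ge d,\qquad N-t_m\ge d.$$

The *critical separation* $d(K,\alpha)$ is the least positive integer $d$ such that every $d$-separated input is recovered, for every $N$. The number, channels, and sizes of the events are unrestricted.

*Theorem 1:* There are absolute constants $c_1,c_2>0$ such that the following holds for all $K\ge2$.

(a) If $0<\alpha\le2$, then

$$\frac{K-1}{e\alpha}\le d(K,\alpha)\le\frac{c_2K^2\log K}{\alpha}. \tag{5}$$

The upper bound has the exact order at $\alpha=1$:

$$d(K,1)\ge c_1K^2\log K. \tag{6}$$

(b) $d(K,2)=K$, and $d(K,\alpha)\ge K$ for every $\alpha>0$.

(c) If $\alpha>2$, then

$$(\alpha/2)^{2^{K-2}-1}\le d(K,\alpha)\le20\,(24\alpha)^{2^{K-2}-1}. \tag{7}$$

The proof is in Appendix A.

For fixed $K$, the theorem determines the critical separation up to constant factors over all gains: it is of order $\max\{\alpha^{-1},\alpha^{2^{K-2}-1}\}$. For fixed $\alpha$, the growth in $K$ is polynomial exactly when $\alpha\le2$. We do not determine the exact order in $K$ for $\alpha<2$, $\alpha\ne1$.

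Part (b) gives a tuning rule. Whatever the physical gain, the weights $(\alpha/2)^{n-j}$ make the LP recover every $K$-separated input. No estimator recovers all $(K-1)$-separated inputs, since an event in channel $0$ needs $K$ steps to reach the output.

The lower bounds in (5) and (b) come from the end of the record. The bound (6), and the lower bound in (7) for $K\ge3$, come from interactions between events that can lie arbitrarily far from both ends.

### *Recovering sparse solution from noisy data*

Theorem 2 of [1] asserts that the QP has exactly the true support whenever the noise and $\rho$ are small enough. This cannot hold in that generality. Let $\nu$ be a small positive multiple of a column of $A_N$ outside the span of $B_N$ and the event columns. As $\rho\to0$, the optimal value of (3) tends to zero. The cost of any $U$ with the true support stays bounded away from zero.

The support can instead be found by thresholding. Let $\bar d$ be the upper bound in (5) if $\alpha<2$, let $\bar d=6K$ if $\alpha=2$, and let $\bar d$ be the upper bound in (7) if $\alpha>2$.

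*Theorem 2:* Let $V\ge0$ be $\bar d$-separated, with $m\ge1$ events and $t_1\ge\bar d$. Let $Y=A_NV+B_N\bar x+\nu$. Then every solution of (3) satisfies

$$\|U-V\|_1\le\theta:=\kappa\left(\|\nu\|^2/\rho+\rho m\right), \tag{8}$$

where $\kappa$ depends only on $K$ and $\alpha$. If all events exceed $2\theta$, the entries of $U$ that exceed $\theta$ are exactly those at the events.

For $\nu\ne0$, the choice $\rho=\|\nu\|/\sqrt m$ gives $\theta=2\kappa\sqrt m\,\|\nu\|$.

*Proof.* We use the standard passage from a strict certificate to an error bound, as in [12]. Appendix A shows that Lemma 2 applies with $2R\le\bar d$. Take $p_k$, $\eta$, and $\kappa_1$ from that lemma and put $p=\sum_kp_k$.

Let $h=U-V$, let $h'\ge0$ be its part off the events, and let $f=A_Nh+B_N(x(1)-\bar x)$. Since $p_k^Tf=(A_N^Tp_k)^Th$ and the supports are disjoint, the lemma gives

$$
\mathbf 1^Th\ge p^Tf+\eta\|h'\|_1,\qquad
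\|h\|_1\le\kappa_1\sqrt m\,\|f\|+(1+\kappa_1)\|h'\|_1. \tag{9}
$$

Comparing the optimal cost with the cost of $(V,\bar x)$ yields

$$\tfrac12\|f\|^2+\rho\eta\|h'\|_1\le(\nu-\rho p)^Tf\le T\|f\|,\qquad T=\|\nu\|+\kappa_1\rho\sqrt m.$$

Hence $\|f\|\le2T$ and $\|h'\|_1\le T^2/(2\rho\eta)$. Since $\kappa_1\sqrt m\le T/\rho$, (8) follows from (9). The last claim follows from (8). Q.E.D.

## APPENDIX A: PROOF OF THEOREM 1

We index inputs by channel $j$ and *age* $s=N-1-t$. For a sequence $G$ on the integers, put

$$DG(s)=\frac{G(s+1)-G(s)}{\alpha},\qquad G_j=D^jG.$$

Call $G$ *admissible* if $G(0)=\dots=G(n-1)=0$. Write $\delta_s$ for the unit impulse at $s$. Symbols introduced in A.2–A.6 are local to their subsection.

### *A.1. Certificates and pulses*

*Lemma 1:* The vectors $A_N^Tp$ are exactly the arrays $G_j(s)$, $0\le j\le n$, $0\le s\le N-2$, with $G$ admissible. An input $V\ge0$ solves (4) if and only if some such array is at most $1$ everywhere and equals $1$ at the events. In that case every solution is supported where the array equals $1$.

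*Proof.* Define $G_j(s)=p^Ta_j(N-1-s)$ for $0\le s\le N-1$. By (2), for $j<n$ we have $G_j(0)=0$ and $G_j(s+1)=G_j(s)+\alpha G_{j+1}(s)$. The last row $G_n(s)=\sum_{t\ge N-s}p(t)$ is arbitrary. This proves the first claim. The others are LP duality and complementary slackness. Q.E.D.

We call such a $G$ a *certificate* for $V$. The proof also shows that

$$p(N)=G_n(0),\qquad p(N-s)=G_n(s)-G_n(s-1),\qquad B_N^Tp=(G_j(N-1))_{j=0}^n. \tag{10}$$

An *$i$-pulse of length $\ell$* is a sequence $G$, supported on $\ell$ consecutive integers, with

$$\max_sG_i(s)>\max_sG_j(s)\qquad\text{for all }j\ne i,\ 0\le j\le n.$$

*Lemma 2:* Suppose an $i$-pulse of length at most $\ell$ exists for each $0\le i\le n$, and put $R=\ell+2n$. Then $d(K,\alpha)\le2R$. Moreover, there are constants $\eta,\kappa_1>0$, depending only on the pulses, such that each $2R$-separated input has vectors $p_1,\dots,p_m$ with these properties:

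- The $p_k$ have disjoint supports, and $\|p_k\|\le\kappa_1$.
- $A_N^Tp_k$ equals $1$ at event $k$, lies in $[-\kappa_1,1-\eta]$ elsewhere, and vanishes at times with $|t-t_k|\ge R$.
- If $t_1\ge2R$, then $B_N^Tp_k=0$.

*Proof.* For an $i$-pulse, the maximum of $G_i$ is positive. Let $s_0$ be its first maximizer. Adding a small positive multiple of $(-1)^i\delta_{s_0}$ raises $G_i(s_0)$ and leaves $G_i(s)$ unchanged for $s>s_0$. The whole array then has its unique maximum at $(i,s_0)$. Scale this maximum to $1$. All rows vanish for $|s-s_0|\ge R$.

For event $k$, translate the pulse of its channel so that $s_0$ is the age of the event. The result is admissible, and (10) gives $p_k$ with the listed properties.

By Lemma 1 applied to $\sum_kp_k$, the input $V$ is optimal and every solution $U$ is supported on its events. The equations $p_k^TA_N(U-V)=0$ then give $U=V$. Q.E.D.

### *A.2. The bounds (5)*

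Take a unit event in channel $0$ at time $N-d$. Its output is nondecreasing and ends at $\alpha^n\binom{d-1}{n}$. Jumps alone can reproduce it at that cost. Recovery therefore requires

$$1<\alpha^n\binom{d-1}{n}\le\left(\frac{e\alpha d}{n}\right)^n.$$

This proves the lower bound in (5). It also proves $d(K,\alpha)\ge K$ for all $\alpha>0$.

For the upper bound, fix $\alpha\le2$ and $i$. We start from a sinusoid, whose scaled differences all have the same amplitude. This choice is suggested by Roe's theorem [13]. We perturb the sinusoid in favor of row $i$ and then cut it off.

*Sinusoid.* Choose a complex $\zeta$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=-\alpha/2$. Then $|1+\alpha\zeta|=1$. The sequence $W(s)=\operatorname{Re}[\zeta^{-i}(1+\alpha\zeta)^s]$ satisfies $|D^jW|\le1$ for all $j$, and $D^iW(0)=1$.

*Perturbation.* Put

$$r=5n/\alpha,\qquad\lambda=(\log2)/r,\qquad q=e^{\lambda/6},\qquad b_k=(q^k-1)/\alpha.$$

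Then $1/(44n)\le b_1<b_2\le1/20$ and $b_2<b_3<1$. Since $1<q<2$, we also have $b_1b_3/b_2^2=1-q/(1+q)^2\le7/9$. With $a=9/20$, define

$$P(s)=-ab_1^{-i}q^s+b_2^{-i}q^{2s}-ab_3^{-i}q^{3s}.$$

Applying $D^j$ replaces each $b_k^{-i}$ by $b_k^{j-i}$. We claim that

$$D^iP(0)=\tfrac1{10},\qquad D^jP\le0\ \ (j<i),\qquad D^jP\le\tfrac1{20}\ \ (j>i). \tag{11}$$

The first statement is immediate. The second follows from the arithmetic–geometric mean inequality, since $2a>\sqrt{7/9}$. For the third, $D^jP\le b_2\max_{z>0}(z^2-az^3)=4b_2/(27a^2)<1/20$.

Define $L$ and $\varepsilon$ by

$$e^{\lambda L/2}=400K(44n)^n,\qquad1/\varepsilon=3(44n)^ne^{\lambda L/2}.$$

Then $\varepsilon|D^jP(s)|\le1$ for $j\le n$ and $s\le L+n$. So $F=W+\varepsilon P$ satisfies $|D^jF|\le2$ in this range.

*Cutoff.* For real $s$, let

$$z(s)=\frac{\cosh\lambda s}{\cosh\lambda L},\qquad\chi(s)=(1-z(s))_+^{K}.$$

The function $\chi$ is of class $C^n$ and vanishes for $|s|\ge L$. For $|s|<L$ and complex $|w|\le r$, Taylor expansion gives $|z(s+w)-z(s)|\le z(s)$. By the binomial theorem,

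$$\left|(1-z(s+w))^K-(1-z(s))^K\right|\le1-\chi(s).$$

Cauchy's estimate now gives $|\chi^{(k)}(s)|\le k!\,r^{-k}(1-\chi(s))$ for $1\le k\le n$. This also holds for $|s|\ge L$.

Over a distance at most $r$, the function $z$ at most doubles. So does $1-\chi$, which is a concave nondecreasing function of $z$ vanishing at $z=0$. Since $n\le r$, the mean value theorem for differences yields $|D^k\chi(s)|\le2\,k!\,(5n)^{-k}(1-\chi(s))$. Hence, for $j\le n$,

$$\sum_{k=1}^j\binom jk|D^k\chi(s)|\le2(1-\chi(s))\sum_{k\ge1}5^{-k}=\tfrac12(1-\chi(s)).$$

Set $G=\chi F$. The product rule $G_j(s)=\sum_k\binom jkD^k\chi(s)\,D^{j-k}F(s+k)$ gives

$$|G_j(s)-\chi(s)D^jF(s)|\le1-\chi(s).$$

By (11), $G_j\le1+\varepsilon/20$ for $j\ne i$. On the other hand, $1-\chi(0)\le2Ke^{-\lambda L}<\varepsilon/60$, so

$$G_i(0)\ge1+\varepsilon/10-3(1-\chi(0))>1+\varepsilon/20.$$

Thus $G$ is an $i$-pulse of length at most $2L+1=O(\alpha^{-1}K^2\log K)$. Lemma 2 completes the proof of (5).

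### *A.3. The case $\alpha=2$*

Let $V$ be $K$-separated. Associate with each pair $(j,s)$ the window $[s,s+j]$. The windows of the events $(j_k,s_k)$ are disjoint and lie in $[n,\infty)$. Put $G(s)=(-1)^{s_k+j_k-s}$ on the $k$th window, and $G=0$ elsewhere.

Since $\alpha=2$, the operator $D$ does not increase the supremum norm. So $G$ is a certificate. Moreover, $G_j(s)=1$ exactly when $G$ alternates between $\pm1$ on $[s,s+j]$ and ends with $+1$.

Let $U$ be any solution of (4). The windows of its nonzero entries have this alternation property, so they lie in $[n,\infty)$. Pairing $U-V$ with the arrays of the admissible sequences $\delta_l$, $l\ge n$, gives the polynomial identity

$$\sum_{j,s}U_{j,s}\,z^s\Big(\frac{z-1}2\Big)^j=\sum_{j,s}V_{j,s}\,z^s\Big(\frac{z-1}2\Big)^j. \tag{12}$$

Call a maximal interval on which $G$ is nonzero and alternates a *block*. The identity holds separately in each block.

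Suppose a block contains several event windows. Of two adjacent ones, the first has channel $n$, by separation. The second has an odd channel, by alternation. Thus the right side of (12) for this block vanishes at $z=1$, and $U$ has no channel-$0$ entry in the block.

Divide by $z-1$. This removes the last point of every window. No cancellation occurs on either side, because $s+j$ has the same parity for all terms in the block. The right side now has a zero coefficient at each power $s_k+j_k$. Hence no shortened window of $U$ contains such a point, and each window of $U$ lies inside one event window.

It follows that (12) holds separately in each event window. Inside the $k$th one, every pair other than the event itself has $j<j_k$. If $U$ used such a pair, dividing by the lowest power of $z-1$ present and setting $z=1$ would equate a positive number to zero. Hence $U=V$. Together with A.2, this proves (b).

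For Theorem 2 we also need short pulses. On $[0,i]$ take $(-1)^{i-s}$ plus a small positive multiple of the sequence $P$ from (11), and take zero elsewhere. Before the perturbation, the array equals $1$ only at $(i,0)$ and at pairs with $j<i$ whose windows lie in $[0,i]$. By (11), the perturbed sequence is an $i$-pulse. So Lemma 2 applies with $2R\le6K$.

### *A.4. The upper bound in (7)*

Let $If(s)=\alpha\sum_{t<s}f(t)$, so that $DIf=f$. Put $\eta_k=2^{-k-3}$. We construct sequences

$$H_0=\delta_0,\qquad H_{k+1}=I(H_k+b_k),\qquad|b_k|\le\eta_k,$$

such that for $k\ge1$

$$\operatorname{supp}H_k\subset[-7,\ell_k-8],\qquad-\alpha\eta_{k-1}\ell_k\le H_k\le0. \tag{13}$$

The choice $b_0=-\frac18\,1_{[-8,-1]}$ gives (13) with $\ell_1=8$.

Given $H_k$, let $b_k$ be constant on the $\lceil2\alpha\ell_k^2\rceil$ integers following $\ell_k-8$ and zero elsewhere, with $\sum_s(H_k+b_k)(s)=0$. Then $0\le b_k\le\eta_k$ by (13). Also, (13) holds for $H_{k+1}$ with

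$$\ell_{k+1}=\ell_k+\lceil2\alpha\ell_k^2\rceil\le3\alpha\ell_k^2.$$

Consequently $\ell_k\le8(24\alpha)^{2^{k-1}-1}$.

Since $\alpha>2$, the operator $D$ does not increase the supremum norm. The corrections $b_k$ therefore contribute less than $1/4$ in absolute value to $D^jH_i$. The remaining term is:

- $H_{i-j}\le0$ if $j<i$;
- $\delta_0$ if $j=i$;
- $D^{j-i}\delta_0\le1/2$ if $j>i$.

Thus $H_i$ is an $i$-pulse. Lemma 2 gives $d(K,\alpha)\le2\ell_n+4n\le20(24\alpha)^{2^{n-1}-1}$.

### *A.5. The lower bound in (7)*

The bound is trivial for $K=2$, so let $n\ge2$. We iterate a discrete one-sided form of the Landau–Glaeser inequality, which bounds a nonnegative function from below by a multiple of its squared derivative [14].

Put $a=\alpha/2>1$. Let $G$ be a certificate for an input with a jump at age $s_1$, in a sufficiently long record. The slacks $g_j=1-G_j\ge0$ satisfy

$$g_j(s+1)=g_j(s)+\alpha(g_{j+1}(s)-1)\ge g_j(s)-\alpha,\qquad j<n. \tag{14}$$

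Since $g_n(s_1)=0$, this forces $g_{n-1}(s_1)\ge2a$.

Suppose $g_j(s)\ge2\mu$ with $1\le j<n$. Summing (14) gives, for each integer $l\ge1$,

$$g_{j-1}(s+l)\ge\alpha\sum_{k=0}^{l-1}(2\mu-1-\alpha k)=2\left[al(2\mu-1)-a^2l(l-1)\right].$$

Let $f(\mu)$ be the maximum of the bracket over $l\ge1$. Define $\mu_1=a$ and $\mu_{k+1}=f(\mu_k)$. We obtain ages $s_1<\dots<s_n$, independent of $G$, with $g_{n-k}(s_k)\ge2\mu_k$.

For $\mu\ge1$,

$$f(\mu)\ge a(2\mu-1),\qquad f(\mu)\ge\mu^2-\tfrac14. \tag{15}$$

The first bound uses $l=1$. For the second, write the bracket as $w^2-(w-al)^2$ with $w=\mu+(a-1)/2$. Choosing $l\ge1$ with $|w-al|\le a/2$ gives $f(\mu)\ge(\mu-\frac12)(\mu+a-\frac12)$.

We claim that $\mu_k\ge z_k:=a^{2^{k-1}}$ for all $k\ge2$, and that $\mu_k\ge z_k+1/7$ if also $z_k\ge\sqrt2$. There are three cases.

- For $k=2$, both claims follow from $\mu_2\ge2z_2-\sqrt{z_2}$.
- For $k\ge3$ and $z_k\le2$, iterating the first bound in (15) gives $\mu_k\ge1+(2^k-1)(a-1)\ge1+\frac74\log z_k$. The concave function $1+\frac74\log z-z$ vanishes at $1$ and exceeds $1/7$ at $\sqrt2$ and at $2$.
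- For $k\ge3$ and $z_k>2$, we have $z_{k-1}>\sqrt2$. Induction gives $\mu_k\ge(z_{k-1}+\frac17)^2-\frac14\ge z_k+\frac17$.

By (14), $g_0$ is positive at age $s_n+\lceil\mu_n/a\rceil-1$. So the input consisting of the jump and a channel-$0$ event at this age has no certificate. The two events are at least $\mu_n/a\ge a^{2^{n-1}-1}$ apart, and $s_1$ can be arbitrarily large. This completes the proof of (c).

### *A.6. The bound (6)*

Let $\alpha=1$. It suffices to treat large $K$. The symbol $\lesssim$ hides absolute constants. Put

$$w=\lfloor n/22\rfloor,\qquad r=10w,\qquad i=2r,\qquad\lambda=5/w.$$

Choose $L\equiv3\pmod6$ with $d(K,1)\le L<d(K,1)+6$.

Consider the events $(i,0)$, $(i,L)$, and $(0,kL)$ for all integers $k\ne0,1$. Every finite subfamily, shifted into a long record, has a certificate. The constraint $G_1\le1$ and the channel-$0$ events keep this certificate in $[1-3L,1]$ between the outermost events. Shifting back and taking a diagonal subsequence gives a sequence $G$ on all integers with

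$$|G|\le3L,\qquad G_j\le1\quad(0\le j\le n),\qquad G_i(0)=G_i(L)=1.$$

On the set $\Lambda=\{(j,s):j\ge0,\ s\equiv j-i\pmod3\}$, define

$$g(j,s)=1-(-1)^sG_j(s).$$

Then $g(i,0)=0$ and $g(i,L)=2$. Also $g(j,s)\ge0$ when $s$ is even and $j\le n$. The identity $(1+D)^3=1+3D(1+D)+D^3$ gives the mean value property

$$3g(j,s)=g(j-1,s+2)+g(j-1,s-1)+g(j+2,s-1),\qquad j\ge1. \tag{16}$$

Equivalently, $Q(S,T)g=0$, where $S$ and $T$ are the forward shifts in $s$ and $j$, and $Q(S,T)=1+S^3+T^3-3ST$.

Let $\psi(s)=e^{-\lambda|s|}$ and $g_-=\max(-g,0)$. With sums over row $j$ of $\Lambda$, put

$$Z_j=\sum_s\psi|g|,\qquad E_j=\sum_{s\text{ even}}\psi g,\qquad M_j=\sum_s\psi g_-.$$

Write $Z_*=\max_{0\le k\le4}Z_{i+k}$ and $M_*=\max_{|k|\le w+4}M_{i+k}$. We bound $M_*$ by $Z_r$, then $Z_r$ by $Z_*$ and a small term, then $Z_*$ by $M_*$.

*Step 1: negative parts decay with the row.* For odd $s$ and $1\le j\le n-2$, (16) gives $3g(j,s)\ge g(j-1,s+2)$. Hence $M_j\le\frac13e^{2\lambda}M_{j-1}\le\frac25M_{j-1}$, and

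$$M_*\lesssim(2/5)^{9w}Z_r. \tag{17}$$

*Step 2: even points control odd points.* Modulo $Q$, we have $1+T^3\equiv3ST-S^3$ and $S^2-3T\equiv-S^{-1}(1+T^3)$. Writing $27+S^6=27(1+T^3)+(S^6-27T^3)$ gives

$$(27+S^6)g=\left[27(3ST-S^3)-S^{-1}(1+T^3)(S^4+3S^2T+9T^2)\right]g.$$

All powers of $S$ on the right are odd. Evaluate at odd $s$ and sum absolute values against $\psi$. Since $e^{6\lambda}<2$, we get

$$Z_r\lesssim\max_{0\le k\le5}E_{r+k}. \tag{18}$$

*Step 3: a recurrence for the even sums.* The operator

$$Q(-S,T)Q(S,T)=1-S^6+6S^4T-9S^2T^2+2T^3+T^6$$

annihilates $g$ and contains only even powers of $S$. Sum this relation against $\psi$ over the even points of row $j-1$. Let

$$\Pi(T)=6-9T+2T^2+T^5=(T-1)^2(T+2)(T^2+3).$$

Since $g\ge0$ at even points, the result for $1\le j<i$ is

$$|\epsilon_j|\lesssim\lambda\max(E_{j-1},E_j,E_{j+1}),\qquad\epsilon_j:=(\Pi(T)E)_j. \tag{19}$$

The $k$th Taylor coefficient of $1/\Pi$ is $O(k+1)$. Multiplying $\Pi$ by this series, truncated after $i-j$ terms, gives

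$$E_j\lesssim\sum_{k=0}^{i-j-1}(k+1)|\epsilon_{j+k}|+(i-j)Z_*. \tag{20}$$

Define $\pi_j=2^{j-i}\lambda^{(r-j)_+/2}$ and $A=\max_{0\le j\le i}\pi_jE_j$. The ratios $\pi_{j+1}/\pi_j$ lie in $[2,2/\sqrt\lambda]$. So (19) gives $\pi_j|\epsilon_j|\lesssim\sqrt\lambda A$, and (20) gives $\pi_jE_j\lesssim\sqrt\lambda A+Z_*$ for $1\le j<i$. Including $j=0$ and $j=i$ and absorbing the term $\sqrt\lambda A$, we find $A\lesssim Z_*+\lambda^{5w}E_0$. By (18),

$$Z_r\lesssim2^{10w}\left(Z_*+\lambda^{5w}E_0\right). \tag{21}$$

*Step 4: a Harnack-type bound.* Use the coordinates $k=j-i$ and $t=s+k/2$. On $\Lambda$, $t$ is a multiple of $3/2$. The steps in (16) become $(-1,\pm3/2)$ and $(2,0)$.

For $|k|\le w+4$ and $|t|\le3$, we have $g+cM_*\ge0$ with an absolute constant $c$. This function also satisfies (16). It therefore grows by a factor of at most $3$ along each step from a point with $|k|\le w+2$ and $|t|\le3/2$. Every point with $t=0$ and $|k|\le w+2$ is reached from the origin in at most $w+2$ such steps. Since $g$ vanishes at the origin,

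$$|g|\lesssim3^wM_*\qquad\text{for }t=0,\ |k|\le w+2. \tag{22}$$

Let $\varphi(k)=(1-k^2/w^2)_+^2$. Sum (16) against $\varphi(k)e^{-\lambda|t|}$ and collect the coefficients of $g$. This gives $\sum_\Lambda\Gamma g=0$, where $|\Gamma|\lesssim\psi$, $\Gamma=0$ for $|k|>w+2$, and

$$\Gamma=e^{-\lambda|t|}\left[2\cosh(3\lambda/2)\varphi(k+1)+\varphi(k-2)-3\varphi(k)\right]\qquad\text{for }t\ne0.$$

The quantity $2\varphi(k+1)+\varphi(k-2)-3\varphi(k)$ is three times a weighted average of $\varphi''$ over $[k-2,k+1]$. It is thus at least $-12/w^2$. It is nonnegative unless that interval meets $(-w/\sqrt3,w/\sqrt3)$, in which case $\varphi(k+1)\ge1/4$ for $w\ge24$. So it is always at least $-48\varphi(k+1)/w^2$. Since $2\cosh(3\lambda/2)-2\ge56/w^2$,

$$\Gamma\ge8w^{-2}\varphi(k+1)e^{-\lambda|t|}\ge0\qquad\text{for }t\ne0. \tag{23}$$

Using (22),

$$\sum_{t\ne0}\Gamma|g|=-\sum_{t=0}\Gamma g+2\sum_{t\ne0}\Gamma g_-\lesssim w3^wM_*.$$

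Together with (22) and (23), this yields

$$Z_*\lesssim w^33^wM_*. \tag{24}$$

*Conclusion.* Since $3\cdot(2/5)^9\cdot2^{10}<0.81$, the bounds (17), (21), and (24) give

$$Z_*\lesssim w^3(0.81)^w\left(Z_*+\lambda^{5w}E_0\right).$$

For large $w$, it follows that $Z_*\le\lambda^{5w}E_0$. But $Z_*\ge2e^{-\lambda L}$, because $g(i,L)=2$. Also $E_0\lesssim wL$, which is polynomial in $K$ by (5). Taking logarithms,

$$\frac{5L}{w}\ge5w\log(w/5)-O(\log K).$$

Hence $L\ge(1-o(1))\,w^2\log w$. This proves (6) and completes the proof of Theorem 1. Q.E.D.
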